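# A Sharp PAC-Bayes Bound For Maximum Entropy Modelling From Random Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the maximum entropy distribution fitted to $m$ i.i.d. moment constraints, with features in $[0,1]$, predicts a fresh moment. For targets within relative entropy $K\ge 6$ of the prior, the worst-case expected squared Hellinger error of the prediction has order $(K/m)\ln(1+m/K)$. The upper bound follows from a new two-sided PAC-Bayes theorem for the posterior mean, valid for losses whose square root is bounded and Lipschitz in the square root of the prediction. The theorem extends to density matrices. It also gives the restricted isometry property of order $k$, at fixed distortion and confidence, from $O(k\ln(2k)\ln(2N/k))$ random rows of the $N\times N$ Fourier or Hadamard matrix.

## 1 INTRODUCTION

The maximum entropy principle completes a few known expectations to a whole distribution, which is then used to predict expectations that were never measured. Shawe-Taylor and Hardoon (2009) asked for a learning-theoretic justification in which the entropy itself measures complexity. They gave one for classification and identified density modelling as the more interesting goal.

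We study that goal in the setting of Shawe-Taylor and Dolia (2007) and Higgs and Shawe-Taylor (2010), where a distribution is judged by its expectations on randomly drawn test functions. The entropy is maximised subject to $m$ such constraints, and the solution is tested on a new one.

The PAC-Bayes theorem (McAllester, 1999) does not answer this question directly. It controls the loss of a random draw from the posterior, which can be large even when the posterior mean satisfies every constraint. Averaging $T$ draws (Langford et al., 2001; Shawe-Taylor & Hardoon, 2009) reduces the squared discrepancy to $1/T$, but multiplies the relative entropy $K$ by $T$. Balancing the two gives about $\sqrt{K/m}$. For squared error, the bound of Srebro et al. (2010) gives $K\ln^3(m)/m$, and applying the covering numbers of Zhang (2002) separately at each scale gives $K\ln^2(m)/m$.

We show that for features in $[0,1]$ and $K\ge6$ the worst-case rate is exactly of order $(K/m)\ln(1+m/K)$. The upper bound holds in Hellinger distance, which is stronger than absolute error for rare events. It holds for all posteriors simultaneously, each charged its own relative entropy, with coefficient one on the empirical term. The lower bound concerns the maximum entropy solution itself. An average of maximum entropy solutions avoids the logarithm, so exact entropy maximisation is suboptimal in the worst case.

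The proof develops a remark of Shawe-Taylor and Hardoon, that maximum entropy solutions are dense while their dual variables are sparse. We approximate a posterior by successively finer integer dual vectors. Each refinement is paid for by a decrease in the same relative entropy, so $K$ is spent once over all scales.

Several ingredients have precedents. Zhang (2002) built covers from multiplicative updates, and Dudík et al. (2007) analysed coordinate steps in the 1-norm regularised dual. Grouping examples by the scale at which they are resolved follows Bourgain (2014) and Haviv and Regev (2016). Telescoping a convex functional across scales is central to chaining on uniformly convex sets (Talagrand, 2014). Bounds on the square root of the loss appear for Gaussian data in Zhou et al. (2023).

Section 2 proves the general theorem and Section 3 applies it to maximum entropy. Section 4 gives the lower bound and the consequence for restricted isometries. Our constants are large, so the results determine rates and are not practical numerical certificates.

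## 2 ERROR ANALYSIS

Let $\Omega$ be a space with a countably generated $\sigma$-field and a prior $P$. We write $Qg$ for the expectation of $g$ under a distribution $Q$, and $\xi_1,\dots,\xi_m$ for independent uniform signs. We begin with three standard tools.

**Theorem 2.1**

(i) (Donsker & Varadhan, 1975) *For bounded $g$ we have $Qg\le \mathrm{KL}(Q\|P)+\ln Pe^{g}$.*

(ii) (Ledoux & Talagrand, 1991; Meir & Zhang, 2003) *If $U\subseteq I_1\times\dots\times I_m$ for bounded intervals $I_i$, and $g_i$ is $\lambda_i$-Lipschitz on $I_i$, then*
$$\mathbb E\sup_{u\in U}\sum_i\xi_ig_i(u_i)\le\mathbb E\sup_{u\in U}\sum_i\xi_i\lambda_iu_i .$$

(iii) (McDiarmid, 1989) *If changing $\xi_i$ changes $Z(\xi)$ by at most $2b_i$, then $Z\le \mathbb EZ+\sqrt{2y\sum_ib_i^2}$ with probability at least $1-e^{-y}$.*

Examples $z$ are drawn from a distribution $\mathcal D$. Each example specifies a feature $f_z:\Omega\to[0,1]$ and a 1-Lipschitz function $\phi_z:[0,1]\to[0,1]$, both jointly measurable. For an i.i.d. sample $S=(z_1,\dots,z_m)$, abbreviate these to $f_i$ and $\phi_i$, and define
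$$L(Q)=\mathbb E_{z\sim\mathcal D}\,\phi_z\big(\sqrt{Qf_z}\big)^2,\qquad \hat L(Q)=\frac1m\sum_{i=1}^m\phi_i\big(\sqrt{Qf_i}\big)^2 .$$
The choice $\phi_z(s)=s$ gives the usual stochastic error. For a target $y_z\in[0,1]$, the choice $|s^2-y_z|/2$ gives a quarter of the squared error of the posterior mean, and $|s-\sqrt{y_z}|$ gives a Hellinger loss.

Our complexity term is
$$\Gamma_m(K)=K\ln(1+m/K).$$
It increases with $K$ and satisfies $\Gamma_m(2K)\le2\Gamma_m(K)$. For $K\le m$ it is at least $K\ln2$.

For the next four propositions the sample is fixed. Put
$$s_i(Q)=\sqrt{Qf_i},\qquad \Phi_S(Q)=\sqrt{m\hat L(Q)},\qquad \epsilon_j=2^{-j}.$$
Let $R[g]$ denote the distribution with density $e^g/Re^g$ with respect to $R$.

A *code* of length $j$ is a sequence $c=(\alpha_1,\dots,\alpha_j)$ of vectors in $\mathbb Z^m$. It determines distributions $R_0=P$ and
$$R_l=R_{l-1}\Big[\sum_{i=1}^m\alpha_{li}\,\eta_{li}\,f_i\Big],\qquad \eta_{li}=\frac{\epsilon_l}{2\,(s_i(R_{l-1})+2\epsilon_l)},\qquad 1\le l\le j. \tag{1}$$
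The code *fits* $Q$ if $|s_i(R_l)-s_i(Q)|\le\epsilon_l$ for all $i$ and all $0\le l\le j$. The condition for $l=0$ is automatic.

**Proposition 2.2** *If $\mathrm{KL}(Q\|P)<\infty$, then for every $J$ there is a code of length $J$ that fits $Q$ and satisfies*
$$\sum_{l=1}^J\epsilon_l^2\,\|\alpha_l\|_1\le12\,\mathrm{KL}(Q\|P).$$

**Proof** Given a code of length $l-1$ that fits $Q$, write $\epsilon=\epsilon_l$ and choose $\alpha_l\in\mathbb Z^m$ to minimise
$$\mathrm{KL}(Q\|R_l)+\frac{\epsilon^2}{12}\|\alpha_l\|_1 .$$
A minimiser exists because the first term is finite and nonnegative. Comparison with $\alpha_l=0$ gives
$$\frac{\epsilon_l^2}{12}\|\alpha_l\|_1\le \mathrm{KL}(Q\|R_{l-1})-\mathrm{KL}(Q\|R_l),$$
and these inequalities sum to the stated bound. It remains to show that the extended code fits $Q$.

Fix $i$, and let $s=s_i(Q)$, $\tilde s=s_i(R_l)$, $\beta=s_i(R_{l-1})+2\epsilon$ and $\eta=\eta_{li}=\epsilon/(2\beta)$. By induction $\max(s,2\epsilon)\le\beta\le s+4\epsilon$, and in particular $\eta\le1/4$. For $|\lambda|\le1$ we have $e^{\lambda f_i}\le1+(\lambda+\lambda^2)f_i$. Hence
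$$\mathrm{KL}(Q\|R_l)-\mathrm{KL}(Q\|R_l[\lambda f_i])=\lambda s^2-\ln R_le^{\lambda f_i}\ge\lambda(s^2-\tilde s^2)-\lambda^2\tilde s^2. \tag{2}$$

If $\tilde s<s-\epsilon$, take $\lambda=\eta$. The right side of (2) is at least $x(\epsilon-x)$ with $x=\eta s$. Here $s\le\beta\le5s$, so $x\in[\epsilon/10,\epsilon/2]$.

If $\tilde s>s+\epsilon$, take $\lambda=-\eta$. The right side of (2) then increases with $\tilde s$, so it is at least $x(\epsilon-x)$ with $x=\eta(s+\epsilon)$. Here $\beta/4\le s+\epsilon\le3\beta/2$, so $x\in[\epsilon/8,3\epsilon/4]$.

In either case, changing $\alpha_{li}$ by one lowers the relative entropy by at least $0.09\,\epsilon^2$ and raises the penalty by at most $\epsilon^2/12$. This contradicts minimality, so $|\tilde s-s|\le\epsilon$. ∎

The square root is not Lipschitz at zero. We handle this by splitting the loss into two parts, each with a function $r$ that records the accuracy needed to resolve it.

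**Proposition 2.3** *Let $\phi:[0,1]\to[0,1]$ be 1-Lipschitz. Then $\phi^2=\psi^{(1)}+\psi^{(2)}$, where for each part $\psi$ there is a 1-Lipschitz function $r$ with $0\le r\le\phi$ such that:*

(A) *$|\psi(s)|\le7\phi(s)r(s)$ for all $s$;*

(B) *if $r(s_0)\ge2\epsilon>0$, then $u\mapsto\psi(\sqrt u)$ has Lipschitz constant at most $15\phi(s_0)/(s_0+\epsilon)$ on $\{u\in[0,1]:|\sqrt u-s_0|\le\epsilon\}$.*

**Proof** Let $b=\phi(0)$ and $I=[s_0-\epsilon,s_0+\epsilon]\cap[0,1]$. For $s\le b/2$ we have $\phi(s)\ge b/2\ge s$.

Take $\psi^{(1)}(s)=\max(b^2-4s^2,0)$ with $r=\phi$. Then $\psi^{(1)}\le4\phi^2$, which gives (A). For (B), either $\psi^{(1)}$ vanishes on $I$, or $I$ contains a point $s'\le b/2$. In the second case
$$s_0+\epsilon\le s'+2\epsilon\le\phi(s')+2\epsilon\le\phi(s_0)+3\epsilon\le\tfrac52\phi(s_0).$$
The Lipschitz constant in $u$ is therefore at most $4\le10\phi(s_0)/(s_0+\epsilon)$.

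Take $\psi^{(2)}=\phi^2-\psi^{(1)}$ with $r(s)=\min(s,\phi(s))$. If $s\ge b/2$, then $\phi(s)\le b+s\le3s$, so $\psi^{(2)}=\phi^2\le3\phi r$. If $s<b/2$, then $r(s)=s$ and
$$|\psi^{(2)}(s)|\le s(\phi(s)+b)+4s^2\le7s\,\phi(s).$$
This proves (A).

For (B), both $s_0$ and $\phi(s_0)$ are at least $2\epsilon$. Any $s,s'\in I$ then satisfy $s+s'\ge\frac23(s_0+\epsilon)$, and so
$$|\phi(s)^2-\phi(s')^2|\le3\phi(s_0)|s-s'|\le\frac{9\,\phi(s_0)}{2(s_0+\epsilon)}\,|s^2-s'^2| .$$
Adding the bound for $\psi^{(1)}$ gives (B). ∎

**Proposition 2.4** *Let $\mathcal Q$ be a nonempty set of distributions, each satisfying $\mathrm{KL}(Q\|P)\le K$ and $\sum_i\lambda_i^2\,Qf_i\le V$. Then*
$$\mathbb E\sup_{Q\in\mathcal Q}\sum_i\xi_i\lambda_i\,Qf_i\le\sqrt{2KV}.$$

**Proof** For $\tau>0$ let $g=\tau\sum_i\xi_i\lambda_if_i-\frac{\tau^2}2\sum_i\lambda_i^2f_i^2$. Since $\cosh x\le e^{x^2/2}$, we have $\mathbb E\ln Pe^g\le\ln\mathbb E\,Pe^g\le0$. By Theorem 2.1(i) and $f_i^2\le f_i$, the expected supremum is at most $K/\tau+\tau V/2$. Optimising over $\tau$ gives the result. ∎

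We can now combine the scales.

**Proposition 2.5** *Let $1\le K\le m$, $t>0$ and $H=\Gamma_m(K)+t$. With probability at least $1-2e^{-t}$ over the signs, every $Q$ with $\mathrm{KL}(Q\|P)\le K$ satisfies*
$$\sum_i\xi_i\,\phi_i(s_i(Q))^2\le1700\sqrt H\;\Phi_S(Q).$$

**Proof** Split each $\phi_i^2$ by Proposition 2.3, and let $(\psi_i,r_i)_{i\le m}$ be either of the two resulting families. It suffices to show that, with probability at least $1-e^{-t}$, all such $Q$ satisfy
$$\sum_i\xi_i\psi_i(s_i(Q))\le850\sqrt H\,\Phi_S(Q).$$
Write $\Lambda=\ln(1+m/K)\ge\ln 2$ and $J=\lceil\log_4(m/K)\rceil$. Then $\epsilon_J\le\sqrt{K/m}$, and $J\le\Lambda/\ln2$ because $2\sqrt x\le1+x$.

*A single code.* For a code $c$ of length $j\ge1$, define the set of examples first resolved at level $j$:
$$A_c=\big\{i:\ r_i(s_i(R_j))\ge2\epsilon_j,\ \text{ and } r_i(s_i(R_l))<2\epsilon_l\text{ for all }0\le l<j\big\}.$$
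Put $a_i=\phi_i(s_i(R_j))$ and $\sigma_c^2=\sum_{i\in A_c}a_i^2$. Let $\mathcal Q_c$ be the set of $Q$ with $\mathrm{KL}(Q\|P)\le K$ that $c$ fits. When this set is nonempty, define
$$Z_c=\sup_{Q\in\mathcal Q_c}\sum_{i\in A_c}\xi_i\psi_i(s_i(Q)).$$
Neither $A_c$ nor $\mathcal Q_c$ depends on the signs.

For $i\in A_c$ we have $a_i\ge2\epsilon_j$. Every $Q\in\mathcal Q_c$ therefore satisfies
$$\tfrac12a_i\le\phi_i(s_i(Q))\le\tfrac32a_i,\qquad r_i(s_i(Q))\le3\epsilon_{j-1}=6\epsilon_j. \tag{3}$$
By (A), it follows that $|\psi_i(s_i(Q))|\le63a_i\epsilon_j$.

By (B), Theorem 2.1(ii) applies to the coordinates $u_i=Qf_i$, $i\in A_c$, with $\lambda_i=15a_i/(s_i(R_j)+\epsilon_j)$. On $\mathcal Q_c$ we have $\sum_{i\in A_c}\lambda_i^2\,Qf_i\le225\sigma_c^2$, so Proposition 2.4 gives $\mathbb EZ_c\le15\sigma_c\sqrt{2K}$. By Theorem 2.1(iii), with probability at least $1-e^{-y_c}$,
$$Z_c\le\sigma_c\Big(15\sqrt{2K}+63\,\epsilon_j\sqrt{2y_c}\Big),\qquad\text{where } y_c=t+\sum_{l=1}^j\big(3K+\Lambda\|\alpha_l\|_1\big). \tag{4}$$

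*All codes.* We have
$$\sum_{\alpha\in\mathbb Z^m}e^{-\Lambda\|\alpha\|_1}=(1+2K/m)^m\le e^{2K}.$$
Hence $\sum_ce^{-y_c}\le e^{-t}\sum_{j\ge1}e^{-jK}\le e^{-t}$. Outside an event of that probability, (4) holds for all codes simultaneously.

*A given posterior.* Take the code of length $J$ supplied for $Q$ by Proposition 2.2, and let $c_1,\dots,c_J$ be its prefixes. The sets $A_{c_j}$ are disjoint, so (3) gives
$$\sum_j\sigma_{c_j}^2\le4\,\Phi_S(Q)^2 .$$
Since $\sum_{j\ge l}\epsilon_j^2=\frac43\epsilon_l^2$, Proposition 2.2 also gives
$$\sum_j\epsilon_j^2\,y_{c_j}\le\frac t3+\frac43\big(K+12K\Lambda\big)\le18H .$$
By (4) and the Cauchy–Schwarz inequality,
$$\sum_jZ_{c_j}\le\big(30\sqrt{2KJ}+756\sqrt H\big)\Phi_S(Q)\le807\sqrt H\,\Phi_S(Q).$$
An example in none of the sets $A_{c_j}$ has $r_i(s_i(Q))\le3\epsilon_J$. By (A), these examples together contribute at most
$$21\epsilon_J\sqrt m\,\Phi_S(Q)\le21\sqrt K\,\Phi_S(Q)\le26\sqrt H\,\Phi_S(Q).$$
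Adding the two contributions completes the proof. ∎

Symmetrisation now gives the main theorem. Write $K_Q=\max\{1,\mathrm{KL}(Q\|P)\}$ and $C=10^4$.

**Theorem 2.6** *Fix $P$, $\mathcal D$, features $f_z$ with values in $[0,1]$, 1-Lipschitz functions $\phi_z:[0,1]\to[0,1]$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^m$, every $Q$ of finite relative entropy satisfies*
$$\Big|\sqrt{L(Q)}-\sqrt{\hat L(Q)}\Big|\le C\sqrt{\frac{K_Q\ln(1+m/K_Q)+\ln(1/\delta)}{m}} .$$

**Proof** Fix $K,t,H$ as in Proposition 2.5, and consider the posteriors with $\mathrm{KL}(Q\|P)\le K$. They form a separable set in total variation, on which the losses are continuous, so the events below are measurable.

Let $S'$ be an independent sample. Exchange $z_i$ and $z_i'$ whenever $\xi_i=-1$, and let $F,F'$ be the values of $\Phi(Q)$ on the two new samples. Apply Proposition 2.5 to $S$ and to $S'$, with both $\xi$ and $-\xi$. With probability at least $1-8e^{-t}$, for all $Q$,
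$$|F^2-F'^2|\le1700\sqrt H\big(\Phi_S(Q)+\Phi_{S'}(Q)\big)\le2405\sqrt H\,(F+F').$$
The last step uses $\Phi_S^2+\Phi_{S'}^2=F^2+F'^2$. The exchange preserves the law of the pair of samples, so
$$\Pr\big(\exists Q:\ |\Phi_S(Q)-\Phi_{S'}(Q)|>2405\sqrt H\big)\le8e^{-t}.$$

For fixed $Q$, the variable $Y=\Phi_{S'}(Q)^2$ has mean $\mu=mL(Q)$ and variance at most $\mu$. When $\mu>0$ we have $(\sqrt Y-\sqrt\mu)^2\le(Y-\mu)^2/\mu$, and when $\mu=0$ we have $Y=0$ almost surely. Thus $|\sqrt Y-\sqrt\mu|\le2$ with probability at least $3/4$. Conditioning on $S$ and choosing a violating $Q$, if there is one, gives
$$\Pr\Big(\exists Q:\ \big|\Phi_S(Q)-\sqrt{mL(Q)}\big|>2405\sqrt H+2\Big)\le11e^{-t}.$$

Take a union bound over $K=1,\dots,m$ with $t=K+\ln(11/\delta)$. If $K_Q\le m$, use $K=\lceil K_Q\rceil$. The listed properties of $\Gamma_m$ give $H\le9\,(\Gamma_m(K_Q)+\ln(1/\delta))$, and the claim follows. If $K_Q>m$, then $\Gamma_m(K_Q)\ge m\ln2$ and the right side of the claim exceeds one. ∎

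## 3 MAXIMUM ENTROPY MODELLING

Let $Q^*$ be an unknown distribution on $\Omega$. We observe its moments $Q^*f_i$ for $m$ i.i.d. features and solve
$$\begin{aligned}\min_Q\quad&\mathrm{KL}(Q\|P)\\ \text{subject to:}\quad&Qf_i=Q^*f_i,\quad1\le i\le m.\end{aligned}\tag{5}$$
For a uniform prior on a finite set, this maximises the Shannon entropy. If $\mathrm{KL}(Q^*\|P)<\infty$, there is a unique solution $\hat Q_m$, and every feasible $Q$ satisfies (Csiszár, 1975)
$$\mathrm{KL}(Q\|P)\ge\mathrm{KL}(Q\|\hat Q_m)+\mathrm{KL}(\hat Q_m\|P). \tag{6}$$

We compare two moments by the Hellinger distance between Bernoulli distributions with those means:
$$h^2(u,v)=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .$$
This is at least $(u-v)^2$ and at most the corresponding relative entropy. Define
$$\mathcal E(Q)=\mathbb E_{z\sim\mathcal D}\,h^2(Qf_z,Q^*f_z),$$
and let $\hat{\mathcal E}(Q)$ be the same average over the sample.

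**Corollary 3.1** *Fix any target $Q^*$ and any distribution of features with values in $[0,1]$. With probability at least $1-\delta$, every $Q$ of finite relative entropy satisfies*
$$\Big|\sqrt{\mathcal E(Q)}-\sqrt{\hat{\mathcal E}(Q)}\Big|\le C\sqrt{\frac{2\,(\Gamma_m(K_Q)+\ln(2/\delta))}m}.$$
*In particular, if $\mathrm{KL}(Q^*\|P)\le K$ with $K\ge1$, then on the same event*
$$\mathcal E(\hat Q_m)\le2C^2\,\frac{\Gamma_m(K_{\hat Q_m})+\ln(2/\delta)}m\le2C^2\,\frac{\Gamma_m(K)+\ln(2/\delta)}m .$$
*Consequently $\mathbb E\,\mathcal E(\hat Q_m)=O(\Gamma_m(K)/m)$.*

**Proof** Apply Theorem 2.6 with confidence $\delta/2$ to $f_z$ with $\phi_z(s)=|s-\sqrt{Q^*f_z}|$, and likewise to $1-f_z$. The triangle inequality in $\mathbb R^2$ combines the two bounds. For the solution of (5) we have $\hat{\mathcal E}(\hat Q_m)=0$ and $K_{\hat Q_m}\le K$. Integrating the tail gives the expectation bound, since $\Gamma_m(K)\ge\ln2$. ∎

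The first bound on $\mathcal E(\hat Q_m)$ depends on the data only through the relative entropy of the fitted distribution. High entropy therefore certifies good predictions without further knowledge of the target.

The corollary also covers estimated moments. Let $y_i$ be the average of $f_i$ over $n$ i.i.d. draws from $Q^*$, independent of the features. Given a feature with mean $u$, this average has variance at most $u(1-u)/n$, so $\mathbb E\,h^2(y_i,Q^*f_i)\le1/n$. By Markov's inequality and the triangle inequality, with probability at least $1-\delta'$, every $Q$ satisfies
$$\sqrt{\hat{\mathcal E}(Q)}\le\Big(\frac1m\sum_ih^2(Qf_i,y_i)\Big)^{1/2}+\frac1{\sqrt{n\delta'}} .$$
Substituting this into Corollary 3.1 gives a bound for relaxed forms of (5).

### 3.1 MATRIX MAXIMUM ENTROPY

The analysis extends to the von Neumann entropy. Let $P$ and $Q$ be finite-dimensional density matrices, with $P$ positive definite, and let the features be Hermitian matrices with $0\preceq f_z\preceq I$. Set
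$$Qf=\operatorname{tr}(Qf),\qquad \mathrm{KL}(Q\|P)=\operatorname{tr}Q(\ln Q-\ln P).$$

**Theorem 3.2** *Theorem 2.6 and Corollary 3.1 hold for finite-dimensional density matrices with a positive definite prior, with the same constants.*

**Proof** Define $R[g]=\exp(\ln R+g)/\operatorname{tr}\exp(\ln R+g)$, so that $R[g][g']=R[g+g']$ as before. Relative entropy is nonnegative, and (5) has a unique solution by compactness and strict convexity. Only two steps in Section 2 used commutativity.

In (2), the middle expression becomes $\lambda s^2-\ln\operatorname{tr}\exp(\ln R_l+\lambda f_i)$. The Golden–Thompson inequality bounds this trace by $\operatorname{tr}(R_le^{\lambda f_i})$. Since $e^{\lambda f_i}\preceq I+(\lambda+\lambda^2)f_i$, the lower bound in (2) remains valid.

In Proposition 2.4, replace Theorem 2.1(i) by the variational inequality
$$Qg\le\mathrm{KL}(Q\|P)+\ln\operatorname{tr}\exp(\ln P+g).$$
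For Hermitian $G$ and $B_i$, Lieb's concavity theorem gives (Tropp, 2012)
$$\mathbb E\operatorname{tr}\exp\Big(G+\sum_i\xi_iB_i\Big)\le\operatorname{tr}\exp\Big(G+\tfrac12\sum_iB_i^2\Big).$$
Taking $B_i=\tau\lambda_if_i$ and $G=\ln P-\frac12\sum_iB_i^2$ shows that $\mathbb E\operatorname{tr}\exp(\ln P+g)\le1$. Since $f_i^2\preceq f_i$, the proposition follows. The remaining steps involve only the scalars $Qf_z$. ∎

## 4 SHARPNESS OF THE BOUND

### 4.1 A MATCHING LOWER BOUND

One might suspect that the logarithm is the price of treating all posteriors at once. We show that the solution of (5) incurs it. The probabilistic step is a coupon collector argument, as used for consistent classifiers by Auer and Ortner (2007). The new step is to make entropy maximisation prefer a wrong answer on the unseen constraints.

**Theorem 4.1** *For every $K\ge6$ and $m\ge1$ there are a finite set with uniform prior $P$, a target with $\mathrm{KL}(Q^*\|P)\le K$, and a distribution over $\{0,1\}$-valued features such that, with probability at least $3/4$,*
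$$\mathcal E(\hat Q_m)\ge\mathbb E_z\big(\hat Q_mf_z-Q^*f_z\big)^2\ge\frac{K\ln(1+m/K)}{14400\,m}.$$

**Proof** Let $k=\lfloor K/6\rfloor\ge K/12$ and $\mu(x)=x(1-1/x)^m$. Let $M$ be the least positive even integer with $\mu(M)\ge16k$. Then $M>16k$, so $M\ge18$.

From $16\le Me^{-m/M}$ we get $m\le M\ln(M/16)\le M^2/40$. The derivative of $\ln\mu(x)$ is $1/x+m/(x(x-1))$, which is therefore below $1/10$ on $[M-2,M]$. By minimality of $M$,
$$16k\le\mu(M)\le20k. \tag{7}$$

Let $\Omega_0$ and $\Omega_1$ be the sets of strings in $\{0,1\}^M$ with $M/2$ and $M/2+k$ ones respectively, and let $\Omega=\Omega_0\cup\Omega_1$. Take $P$ uniform within each part, with $P(\Omega_0)=2^{-8k}$. All masses are rational, so splitting points into identical copies makes $P$ uniform without affecting the argument.

The target $Q^*$ is $P$ conditioned on $\Omega_0$, and has relative entropy $8k\ln2\le K$. The feature $f_z$ is the $z$th bit, with $z$ uniform on $\{1,\dots,M\}$. Every true moment equals $1/2$.

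Let $U$ be the set of bits absent from the sample. Its size has mean $\mu(M)$, and variance at most $\mu(M)$ because the absences are negatively correlated. By (7) and Chebyshev's inequality, $8k\le|U|\le30k$ with probability at least $3/4$. Assume this event.

Choose $2k$ bits of $U$, and let $Q_1$ be $P$ conditioned on $\Omega_1$ and on these bits being one. Exactly half of the other $M-2k$ bits are then ones, so by symmetry $Q_1$ is feasible in (5). Moreover
$$\mathrm{KL}(Q_1\|P)=\ln\frac1{P(\Omega_1)}+\sum_{i=0}^{2k-1}\ln\frac{M-i}{M/2+k-i}\le(2k+1)\ln2 .$$
Data processing on the partition $\{\Omega_0,\Omega_1\}$ gives
$$\mathrm{KL}(\hat Q_m\|P)\ge\big(8k\,\hat Q_m(\Omega_0)-1\big)\ln2 .$$
By optimality of $\hat Q_m$, we conclude that $\hat Q_m(\Omega_0)\le(2k+2)/(8k)\le1/2$.

The observed bits have mean exactly $1/2$ under $\hat Q_m$, so the surplus of ones falls entirely on $U$:
$$\sum_{z\in U}\big(\hat Q_mf_z-\tfrac12\big)=k\,\hat Q_m(\Omega_1)\ge k/2 .$$
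By the Cauchy–Schwarz inequality, the mean squared error is at least $k^2/(4M|U|)\ge k/(120M)$.

Finally put $x=m/M$. By (7), $20k\ge Me^{-2x}$, so $m/(20k)\le xe^{2x}\le e^{3x}-1$. Hence
$$x\ge\tfrac13\ln\Big(1+\frac{3m}{10K}\Big)\ge\tfrac1{10}\ln(1+m/K).$$
Substituting $1/M=x/m$ and $k\ge K/12$ completes the proof. ∎

Corollary 3.1 and Theorem 4.1 together determine the worst-case expected error of (5) up to absolute constants, for all $K\ge6$ and $m\ge1$. For comparison, the standard online-to-batch argument shows that averaging removes the logarithm.

**Proposition 4.2** *If $\mathrm{KL}(Q^*\|P)\le K$ and $\hat Q_0=P$, then $\bar Q=\frac1{m+1}\sum_{j=0}^m\hat Q_j$ satisfies $\mathbb E\,\mathcal E(\bar Q)\le K/(m+1)$.*

**Proof** Draw one further feature $f_{m+1}$. By (6) and data processing,
$$\mathrm{KL}(\hat Q_{j+1}\|P)-\mathrm{KL}(\hat Q_j\|P)\ge\mathrm{KL}(\hat Q_{j+1}\|\hat Q_j)\ge h^2(Q^*f_{j+1},\hat Q_jf_{j+1}).$$
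Sum over $0\le j\le m$, take expectations, and use the convexity of $\mathcal E$. ∎

### 4.2 LINEAR FUNCTIONS AND RESTRICTED ISOMETRIES

We return to the linear functions considered by Shawe-Taylor and Hardoon (2009).

**Corollary 4.3** *Let $\mathbf x,\mathbf x_1,\dots,\mathbf x_m$ be i.i.d. in $[-1,1]^N$, let $1\le k\le N$, and put $K=\ln(1+2N/k)$. With probability at least $1-\delta$, every $\mathbf v$ with $\|\mathbf v\|_2\le1$ and $\|\mathbf v\|_1\le\sqrt k$ satisfies*
$$\Big|\Big(\frac1m\sum_i\langle\mathbf v,\mathbf x_i\rangle^2\Big)^{1/2}-\big(\mathbb E\langle\mathbf v,\mathbf x\rangle^2\big)^{1/2}\Big|\le4C\sqrt{\frac{k\,(\Gamma_m(K)+\ln(1/\delta))}m}.$$

**Proof** Let $P$ be uniform on $\{\pm\mathbf e_j\}$, and take $f_{\mathbf x}(\omega)=(1+\langle\omega,\mathbf x\rangle)/2$ and $\phi(s)=|2s^2-1|/4$. For $\mathbf w=\mathbf v/\sqrt k$, let $Q$ put mass $|w_j|$ on $\operatorname{sgn}(w_j)\mathbf e_j$ and spread the remaining mass uniformly. Then $\phi(\sqrt{Qf_{\mathbf x}})=|\langle\mathbf w,\mathbf x\rangle|/4$. By Jensen's inequality,
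$$\mathrm{KL}(Q\|P)\le\ln\Big(2N\sum_\omega Q(\omega)^2\Big)\le\ln\big(1+2N\|\mathbf w\|_2^2\big)\le K .$$
Since $K>1$, Theorem 2.6 gives the result. ∎

**Corollary 4.4** *Consider an $N\times N$ unitary matrix with entries of modulus at most $B/\sqrt N$. Let $A$ consist of $m$ of its rows, drawn independently and uniformly and scaled by $\sqrt{N/m}$. Let $1\le k\le N$, $\varepsilon\in(0,1)$ and $\nu=B^2k/\varepsilon^2$. There is an absolute constant $C'$ such that if*
$$m\ge C'\nu\,\big(\ln(2\nu)\ln(2N/k)+\ln(2/\delta)\big),$$
*then with probability at least $1-\delta$ we have $\big|\|A\mathbf v\|_2-1\big|\le\varepsilon$ for every $k$-sparse unit vector $\mathbf v\in\mathbb C^N$.*

**Proof** Scale a random row by $\sqrt N/B$. The real and imaginary parts of its product with $\mathbf v$ are linear in $(\operatorname{Re}\mathbf v,\operatorname{Im}\mathbf v)$, with coefficients in $[-1,1]$. Their second moments sum to $B^{-2}$. Apply Corollary 4.3 to each part, with parameters $2N$, $2k$ and $\delta/2$. This gives
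$$\big|\|A\mathbf v\|_2-1\big|\le8BC\sqrt{k\,(\Gamma_m(K)+\ln(2/\delta))/m},\qquad K=\ln(1+2N/k).$$
Now $\Gamma_m(K)/m=\ln(1+x)/x$ with $x=m/K$. This decreases in $x$ and is at most $1/(128C^2\nu)$ once $x$ is a large enough multiple of $\nu\ln(2\nu)$. For large $C'$ the confidence term satisfies the same bound. ∎

For fixed $B$, $\varepsilon$ and $\delta$, this requires $O(k\ln(2k)\ln(2N/k))$ rows, compared with $O(k\ln^2k\ln N)$ in Haviv and Regev (2016). It matches the order $k\ln k\ln(N/k)$ that Błasiok et al. (2019) proved necessary for randomly subsampled Hadamard matrices when $\min(k,N/k)$ exceeds a fixed power of $\ln N$. We have not surveyed the most recent work on restricted isometries and make no claim of priority for this corollary.

## 5 CONCLUSIONS

For i.i.d. constraints with features in $[0,1]$, the entropy of a fitted distribution controls its error on unseen constraints. We have found the exact worst-case order of that error for maximum entropy, namely $(K/m)\ln(1+m/K)$ for $K\ge6$. The upper bound comes from a PAC-Bayes theorem for the posterior mean, in which sparse dual approximations at all scales share a single entropy budget.

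The error studied here concerns moments drawn from the same distribution as the constraints. It does not measure the distance between the fitted and true densities as a whole. Two further problems remain: obtaining constants small enough for model selection, and finding the sharp rate when each constraint fixes an entire marginal distribution.
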